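\documentclass[reqno]{amsart}
\usepackage{hyperref}
\def\R{{\mathbb{R}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Multipliers as fixed points]{On the multiplier rules: multipliers as fixed points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Blot's multiplier rule for problems with equality and inequality constraints, in its Fritz John form and in its Karush-Kuhn-Tucker form, under the original assumptions. Approximate multipliers are obtained directly as Brouwer fixed points of one explicit mapping. No implicit function theorem, separation theorem or theorem of the alternative is used.
\end{abstract}
\maketitle
M.S.C. 2020: 90C30, 90C46, 47H10.

\section{Introduction}
This note is about the proof of the first-order optimality conditions when the data are differentiable only at the solution.

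Fix a nonempty open set $\Omega \subset \R^n$ and real-valued functions $f_0,\dots,f_m$, $\phi$, $g_1,\dots,g_p$, $h_1,\dots,h_q$ on $\Omega$. The problems under study are
\[
({\mathcal I})
\left\{
\begin{array}{rl}
\text{maximize} & f_0(x) \text{ over } x \in \Omega\\
\text{subject to} & f_i(x) \geq 0 \quad (1 \leq i \leq m)
\end{array}
\right.
\]
and
\[
({\mathcal M})
\left\{
\begin{array}{rl}
\text{maximize} & \phi(x) \text{ over } x \in \Omega\\
\text{subject to} & g_i(x) \geq 0 \quad (1 \leq i \leq p)\\
\text{and} & h_j(x) = 0 \quad (1 \leq j \leq q).
\end{array}
\right.
\]
Blot \cite{Bl} proved multiplier rules for them in which only the $h_j$ have to be continuous near the solution. Our purpose is to reach the same conclusions by a simpler route. The substantial result is the rule for $({\mathcal M})$; the rule for $({\mathcal I})$ takes a few classical lines.

Our tool is Brouwer's theorem, which we apply in the space of the multipliers. Given a trial multiplier, we take a small step from the solution along the gradient of the corresponding Lagrangian, and we record by how much this step fails to be an admissible improvement. By optimality this residual vector is never zero, so it can be normalized into a new trial multiplier. At a fixed point, the gradient of the Lagrangian is small.

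For continuously differentiable data there are short proofs by penalization; see \cite{Mc} and, for equality constraints, \cite{BP}, \cite{HS}. An elementary proof for linear equality constraints is given in \cite{BTW}. These proofs do not cover the present setting, for a reason explained in Remark \ref{rem52}.

The earlier proofs that we know in the present setting follow two schemes. Halkin \cite{Ha}, who assumes that all the data are continuous near the solution, first derives an implicit function theorem from Brouwer's theorem. Blot \cite{Bl} uses Halkin's theorem to eliminate the equalities, and then treats the inequalities with the Farkas-Minkowski theorem. The second scheme is Michel's (\cite{Mi}; see also \cite{BH}, Appendix B). Yilmaz \cite{Yi} adapted it to Blot's assumptions and to normed spaces, and his proof is the closest to ours. It shows by a fixed point argument that $0$ is a boundary point of a certain convex cone, and then obtains the multipliers from a supporting hyperplane. Both schemes thus combine a fixed point theorem with a theorem of convex duality. Here the fixed point does the work of both.

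Section 2 fixes the notation and recalls Brouwer's theorem. The two rules are stated in Section 3. The one for $({\mathcal I})$ is proved in Section 4 and, independently, the one for $({\mathcal M})$ in Section 5.

\section{Notation and recall}
We write $\langle \cdot,\cdot \rangle$ and $\Vert \cdot \Vert$ for the Euclidean inner product and norm, $\vert z \vert_1 := \sum_k \vert z_k \vert$, and $\R_+ := [0,+\infty)$.

A function $f : \Omega \to \R$ is G\^ateaux-differentiable at $x$, with gradient $a \in \R^n$, if $t^{-1}(f(x+tu) - f(x)) \to \langle a,u \rangle$ as $t \to 0$, for each $u \in \R^n$. It is Fr\'echet-differentiable at $x$ if $f(x+u) = f(x) + \langle a,u \rangle + o(\Vert u \Vert)$. The linear form $\langle a,\cdot \rangle$ is denoted by $D_Gf(x)$, and in the second case also by $Df(x)$. An inequality constraint is \emph{active} at $x$ if it holds there with equality.

Apart from the existence of a minimum of a continuous function on a nonempty compact set, we need only Brouwer's fixed point theorem (see \cite{GD}).

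\begin{theorem}\label{th21}
A continuous mapping of a nonempty compact convex subset of $\R^d$ into itself has a fixed point.
\end{theorem}

\section{The main results}
The following statements are Theorems 3.1 and 3.2 of \cite{Bl}.

\begin{theorem}\label{th31}
Suppose that $\hat{x}$ solves $({\mathcal I})$ and that
\begin{enumerate}
\item[(i)] $f_0,\dots,f_m$ are G\^ateaux-differentiable at $\hat{x}$;
\item[(ii)] each $f_i$ with $i \geq 1$ and $f_i(\hat{x}) > 0$ is lower semicontinuous at $\hat{x}$.
\end{enumerate}
Then some $(\lambda^0,\dots,\lambda^m) \in \R_+^{m+1}$ satisfies
\begin{enumerate}
\item[(a)] $(\lambda^0,\dots,\lambda^m) \neq 0$;
\item[(b)] $\lambda^i f_i(\hat{x}) = 0$ for $1 \leq i \leq m$;
\item[(c)] $\sum_{i=0}^m \lambda^i D_G f_i(\hat{x}) = 0$.
\end{enumerate}
One may choose $\lambda^0 = 1$ provided that
\begin{enumerate}
\item[(iii)] some $w \in \R^n$ satisfies $D_Gf_i(\hat{x}).w > 0$ for all $i \geq 1$ with $f_i(\hat{x}) = 0$.
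\end{enumerate}
\end{theorem}

\begin{theorem}\label{th32}
Suppose that $\hat{x}$ solves $({\mathcal M})$ and that
\begin{enumerate}
\item[(i)] the objective $\phi$ has a Fr\'echet differential at $\hat{x}$;
\item[(ii)] so does each $g_i$ with $g_i(\hat{x}) = 0$;
\item[(iii)] each $g_i$ with $g_i(\hat{x}) > 0$ is G\^ateaux-differentiable and lower semicontinuous at $\hat{x}$;
\item[(iv)] each $h_j$ is Fr\'echet-differentiable at $\hat{x}$ and continuous near $\hat{x}$.
\end{enumerate}
Then some $\lambda = (\lambda^0,\dots,\lambda^p) \in \R_+^{p+1}$ and $\mu = (\mu^1,\dots,\mu^q) \in \R^q$ satisfy
\begin{enumerate}
\item[(a)] $(\lambda,\mu) \neq 0$;
\item[(b)] $\lambda^i g_i(\hat{x}) = 0$ for $1 \leq i \leq p$;
\item[(c)] $\lambda^0 D\phi(\hat{x}) + \sum_{i=1}^p \lambda^i D_G g_i(\hat{x}) + \sum_{j=1}^q \mu^j Dh_j(\hat{x}) = 0$.
\end{enumerate}
If also
\begin{enumerate}
\item[(v)] the family $(Dh_j(\hat{x}))_{1 \leq j \leq q}$ is linearly independent,
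\end{enumerate}
then
\begin{enumerate}
\item[(d)] $\lambda \neq 0$.
\end{enumerate}
If, besides {\rm (v)},
\begin{enumerate}
\item[(vi)] some $w \in \R^n$ satisfies $Dh_j(\hat{x}).w = 0$ for all $j$, and $Dg_i(\hat{x}).w > 0$ for all $i$ with $g_i(\hat{x}) = 0$,
\end{enumerate}
then one may choose
\begin{enumerate}
\item[(e)] $\lambda^0 = 1$.
\end{enumerate}
\end{theorem}

\begin{remark}
In the arXiv version of \cite{Bl}, assumption (i) of Theorem \ref{th31} is printed for $i \geq 1$ only. The index $0$ is clearly intended, since $D_Gf_0(\hat{x})$ occurs in (c).
\end{remark}

Compared with \cite{Bl}, our proof of Theorem \ref{th32} does without Halkin's theorem, the splitting of $\R^n$, the chain rule, the reduction to Theorem \ref{th31} and the Farkas-Minkowski theorem. Compared with \cite{Yi}, it does without the convex cone, its supporting hyperplane, and the $2q$ auxiliary directions from which the fixed point mapping is built there. It needs no separate treatment of linearly dependent $Dh_j(\hat{x})$ or of an empty set of active constraints, and it allows $p = 0$ or $q = 0$.

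\section{Proof of Theorem \ref{th31}}
Number the constraints so that the active ones at $\hat{x}$ are $f_1,\dots,f_e$, where $e \geq 0$. By (ii), the others are positive near $\hat{x}$. Let $a_i$ be the gradient of $f_i$ at $\hat{x}$.

\subsection{Proof of (a), (b), (c)}
Let $v = \sum_{i=0}^e \lambda^i a_i$ be a convex combination of $a_0,\dots,a_e$ of least norm. For $0 \leq i \leq e$, the function $s \mapsto \Vert v + s(a_i - v) \Vert^2$ attains its minimum over $[0,1]$ at $0$. Its derivative at $0$ is therefore nonnegative, that is, $\langle a_i,v \rangle \geq \Vert v \Vert^2$. If $v \neq 0$, then for small $t > 0$ we have $f_i(\hat{x} + tv) > f_i(\hat{x})$ for $0 \leq i \leq e$, so that $\hat{x} + tv$ is admissible and better than $\hat{x}$. Hence $v = 0$, and it remains to put $\lambda^i := 0$ for $i > e$.

\subsection{Proof of the last assertion}
If $\lambda^0 = 0$, evaluating (c) at the vector $w$ of (iii) forces $\lambda^1 = \dots = \lambda^e = 0$, contrary to (a). So we can divide the multipliers by $\lambda^0$. \qed

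\begin{remark}
We claim no novelty for this section. It is the familiar nearest point proof of Gordan's alternative; for the inequality $\langle a_i,v \rangle \geq \Vert v \Vert^2$ see, for instance, \cite{Wo}.
\end{remark}

\section{Proof of Theorem \ref{th32}}
The proof has four steps.

\subsection{First step: the setting}
Number the inequality constraints so that the active ones at $\hat{x}$ are $g_1,\dots,g_e$, where $e \geq 0$. By (iii) and (iv), $\hat{x}$ has a neighborhood $U \subset \Omega$ on which the other $g_i$ are positive and the $h_j$ are continuous. Put $N := e+q$ and
\[
(F_0,\dots,F_N) := (\phi - \phi(\hat{x}),\, g_1,\dots,g_e,\, h_1,\dots,h_q).
\]
Each $F_k$ vanishes at $\hat{x}$ and is Fr\'echet-differentiable there; call its gradient $a_k$. For $z = (z_0,\dots,z_N) \in \R^{N+1}$ let $v(z) := \sum_{k=0}^N z_k a_k$, and set
\[
B := \{ z : \vert z \vert_1 \leq 1 \}, \qquad
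S := \{ z : \vert z \vert_1 = 1 \text{ and } z_0,\dots,z_e \geq 0 \}.
\]
We are looking for a zero of $v$ in $S$.

\subsection{Second step: a residual which never vanishes}
Let $\varepsilon > 0$. Since $v(B)$ is bounded, Fr\'echet-differentiability gives a $t > 0$ such that, for all $z \in B$ and all $k$, the point $x(z) := \hat{x} + t v(z)$ lies in $U$ and
\begin{equation}\label{eq51}
\bigl\vert \langle a_k, v(z) \rangle - t^{-1} F_k(x(z)) \bigr\vert < \varepsilon.
\end{equation}
Define $r : B \to \R^{N+1}$ by
\begin{equation}\label{eq52}
r_k(z) :=
\begin{cases}
\max \{ 0,\ \varepsilon - \langle a_k, v(z) \rangle \} & \text{if } k \leq e,\\
- t^{-1} F_k(x(z)) & \text{if } k > e.
\end{cases}
\end{equation}
The mapping $r$ is continuous, because the only $F_k$ which occur in it are the $h_j$.

Suppose that $r(z) = 0$. For $k > e$ this says $F_k(x(z)) = 0$. For $k \leq e$ it says $\langle a_k, v(z) \rangle \geq \varepsilon$, whence $F_k(x(z)) > 0$ by (\ref{eq51}). As $x(z) \in U$, the point $x(z)$ is then admissible and $\phi(x(z)) > \phi(\hat{x})$, which is impossible. So $r$ has no zero in $B$.

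\subsection{Third step: proof of (a), (b), (c)}
By Theorem \ref{th21}, applied to the continuous mapping $r / \vert r \vert_1 : B \to B$, there is a $z \in B$ with
\[
z = r(z) / \vert r(z) \vert_1 .
\]
Thus each $z_k$ has the same sign as $r_k(z)$, and $z \in S$. If $z_k \neq 0$, then $r_k(z) \neq 0$, and so $\vert \langle a_k, v(z) \rangle + r_k(z) \vert \leq \varepsilon$: this is an equality for $k \leq e$, and it follows from (\ref{eq51}) for $k > e$. Since $z_k r_k(z) \geq 0$ for all $k$, we get
\begin{equation}\label{eq53}
\Vert v(z) \Vert^2 = \sum_{k=0}^N z_k \langle a_k, v(z) \rangle
\leq \sum_{k=0}^N z_k \bigl( \langle a_k, v(z) \rangle + r_k(z) \bigr)
\leq \varepsilon \vert z \vert_1 = \varepsilon.
\end{equation}
Neither $v$ nor $S$ depends on $\varepsilon$, so the minimum of $\Vert v \Vert^2$ on the compact set $S$ is $0$. Write a minimizer as $(\lambda^0,\dots,\lambda^e,\mu^1,\dots,\mu^q)$, and put $\lambda^i := 0$ for $e < i \leq p$. Then $\lambda \in \R_+^{p+1}$, and (a), (b), (c) hold.

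\subsection{Fourth step: proof of (d) and (e)}
Assume (v). If $\lambda = 0$, then (c) gives $\mu = 0$, contrary to (a). This proves (d).

Assume (vi) as well. If $\lambda^0 = 0$, evaluating (c) at $w$ gives $\sum_{i=1}^e \lambda^i Dg_i(\hat{x}).w = 0$, hence $\lambda = 0$, contrary to (d). Dividing $(\lambda,\mu)$ by $\lambda^0 > 0$ yields (e). \qed

\medskip
The remarks below are not needed for the proof.

\begin{remark}\label{rem51}
Several ingredients are borrowed. Applying Brouwer's theorem to a normalized nonvanishing field is the usual proof of the lemma on zeros of a vector field (\cite{Ev}, Section 9.1). Normalized positive parts appear in Nash's fixed point mapping \cite{Na}. Normalized constraint violations serve as approximate multipliers in McShane's penalty proof \cite{Mc}. A uniform estimate like (\ref{eq51}) is used in \cite{Yi}, where too the $h_j$ are the only nonlinear data in the fixed point mapping. The fourth step is the standard one (\cite{MF}, \cite{Yi}). What we believe to be new is the mapping (\ref{eq52}), together with the observation (\ref{eq53}) that the fixed points are already approximate multipliers.
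\end{remark}

\begin{remark}\label{rem52}
The one tool that we have kept from the earlier proofs cannot be avoided, in the sense that any proof of Theorem \ref{th32} also proves Brouwer's theorem for balls. Indeed, suppose that a continuous mapping $T$ of the closed Euclidean unit ball of $\R^q$ into itself has no fixed point. Then $G(y) := T(y / \max\{1, \Vert y \Vert\})$ is continuous on $\R^q$, has norm at most $1$, and has no fixed point. For $(s,y) \in \R \times \R^q$ put
\[
h(s,y) := y - s^2 G(y/s^2) \quad (s \neq 0), \qquad h(0,y) := y.
\]
Since $\Vert h(s,y) - y \Vert \leq s^2$, the mapping $h$ is continuous everywhere and Fr\'echet-differentiable at the origin, with differential $(s,y) \mapsto y$. Its only zero is the origin, which therefore maximizes $\phi(s,y) := s$ subject to $h = 0$. But $D\phi(0), Dh_1(0),\dots,Dh_q(0)$ are linearly independent, which contradicts (a) and (c).
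\end{remark}

\begin{remark}\label{rem53}
The argument of this section also proves Theorem \ref{th31}. When $q = 0$, the mapping $r$ does not involve $t$, and (\ref{eq51}) serves only to exclude a zero $z$ of $r$. For this it is needed only in the single direction $v(z)$, so G\^ateaux-differentiability suffices.
\end{remark}

\end{document}
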